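# Value Functions and Their Derivatives Along Paths: An Envelope Theorem Without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the value function of a nonlinear program with $m$ variables along an absolutely continuous path of parameters. The data are continuously differentiable and have $m$ continuous derivatives in the decision variables. We prove that the increment of the value function is the integral of the parameter derivative of the Lagrange function, for any choice of solutions and multipliers. It suffices that the value is continuous along the path, that multipliers exist at all but countably many times, and that the integrand is integrable. No constraint qualification, convexity, second-order condition or definability is needed, and for $m\ge2$ the order $m$ cannot be lowered. Suppose that there are $\ell$ equality constraints, and that solutions exist, are locally bounded and satisfy the Mangasarian–Fromovitz condition. Then $\max\{1,m-\ell-1\}$ derivatives suffice for the multipliers to define a conservative field, and this order is sharp for $m-\ell\ge3$. The proofs rest on a theorem of Sard type that requires only one derivative in the parameters.

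**Keywords** Nonlinear programming · Value function · Envelope theorem · Conservative fields · Sard theorem

**Mathematical Subject Classification** 90C31 · 49J52 · 58K05

## 1 Introduction

A basic principle of sensitivity analysis says that the optimal value $\varphi$ of a program changes at the same rate as its Lagrange function $L$. When solutions or multipliers are not unique, the principle is usually written as

$$\varphi'(x;\bar x)=\min_{y\in\omega(x)}\ \max_{\lambda\in\Lambda(x,y)}\langle\nabla_xL(x,y,\lambda),\bar x\rangle, \tag{1}$$

where $\omega$ and $\Lambda$ are the sets of solutions and multipliers. This formula and related estimates have been studied extensively [1–8].

For nonconvex programs, (1) has been proved under constant rank conditions [3], and under directional regularity combined with a second-order sufficient condition [4–6]. Bondarevsky, Leschov and Minchenko [7] weakened the regularity assumption to a relaxed directional Mangasarian–Fromovitz condition and retained the second-order condition. Their work raises the question of how much of the principle depends on such hypotheses at all.

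At a prescribed point, (1) can fail. Many applications, however, need the principle along a path $x(t)$, in the form

$$\varphi(x(1))-\varphi(x(0))=\int_0^1\langle\nabla_xL(x(t),y(t),\lambda(t)),\dot x(t)\rangle\,dt \tag{2}$$

for arbitrary solutions $y(t)$ and multipliers $\lambda(t)$. Milgrom and Segal [9] proved such integral envelope formulas for fixed feasible sets, and for convex programs satisfying the Slater condition. Validity along all absolutely continuous paths is the defining property of the conservative fields of Bolte and Pauwels [10], and it underlies convergence proofs for subgradient methods [11]. Differentiability at almost every parameter does not give (2), since a path can stay in an exceptional null set.

The closest results for nonconvex problems are due to Pauwels [12], for partial maximization, and to Bolte, Pauwels and Traoré [13], for constrained programs under a qualification condition. Both assume that the data are definable in an o-minimal structure, and [12] shows that conservativity can be lost without this assumption.

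We show that finite smoothness can replace both definability and the constraint qualification. If the data have $m$ derivatives in the $m$ decision variables, then (2) holds whenever the value is continuous along the path and the integrand is defined off a countable set and integrable (Theorem 4.1). Under the regularity condition of [7] in the coordinate directions, with nonempty and locally bounded solution sets, these provisos hold automatically and fewer derivatives suffice (Theorem 4.2). Formula (1) then holds in the direction of motion at almost every time, with no second-order condition, and all solutions and multipliers give the same number. The orders of smoothness do not depend on the number of parameters.

For smooth paths and jointly smooth data, almost-everywhere statements of this kind can be derived from the classical Sard theorem. That argument is unavailable for absolutely continuous paths, and it does not exclude a singular part of the value function. We combine Yomdin's method of polynomial approximation [14] with Kurdyka's decomposition of semialgebraic sets [15, 16], applied in the space of polynomials. Our counterexamples adapt Whitney's construction [17].

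Section 2 introduces the notation and proves the theorem of Sard type. Section 3 derives its consequences along paths, including the solvability of the linearized constraints. Section 4 contains the envelope theorems, an application to iterated minimax functions, and the examples of sharpness.

## 2 Degenerate Points of a Parametric System

For $x\in\mathbb R^n$, let $P(x)$ be the problem of minimizing $f(x,y)$ over

$$F(x)=\{y\in\mathbb R^m:\ h_i(x,y)\le0,\ i\in I,\quad h_i(x,y)=0,\ i\in I_0\},$$

where $m\ge1$ and $I,I_0$ partition $\{1,\dots,p\}$. Its value is $\varphi(x)$ and its solution set is $\omega(x)$. For a feasible point $z=(x,y)$, put

$$I(z)=\{i\in I:h_i(z)=0\},\qquad L(z,\lambda)=f(z)+\langle\lambda,h(z)\rangle,$$

$$\Lambda(z)=\{\lambda:\ \nabla_yL(z,\lambda)=0,\ \ \lambda_i\ge0\ (i\in I(z)),\ \ \lambda_i=0\ (i\in I\setminus I(z))\}.$$

We write $h_J=(h_i)_{i\in J}$, and $B(\xi,\varepsilon)$ denotes a closed ball.

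Let $k\ge1$. A mapping of $(x,y)$ is *of class $C^{1|k}$* if it is continuously differentiable and its partial derivatives in $y$ up to order $k$ exist and are continuous in $(x,y)$. Every $C^k$ mapping is of this class.

**Definition 2.1** A compact set $E\subset\mathbb R^n$ is *$(\xi,\varepsilon)$-flat* if, for every $\sigma>0$, there are finitely many closed sets $E_i$ covering $E$ and numbers $\sigma_i\ge0$ such that $\sum_i\sigma_i\le\sigma$ and

$$|\langle\xi,x'-x\rangle|\le\varepsilon|x'-x|+\sigma_i\qquad\text{for all }x,x'\in E_i. \tag{3}$$

A set $\mathcal N\subset\mathbb R^n\times\mathbb R^n$ is *weakly conormal* if, for every $\varepsilon>0$, it is covered by countably many products $E\times B(\xi,\varepsilon)$ in which $E$ is $(\xi,\varepsilon)$-flat.

Subsets and countable unions of weakly conormal sets are weakly conormal. The model example is the normal bundle of a $C^1$ submanifold, for which the errors $\sigma_i$ are unnecessary.

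We use two standard facts [18]. Semialgebraic multivalued mappings have semialgebraic selections. The members of a semialgebraic family of functions of one variable are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.

We also use the following theorem [15, 16]. *Every semialgebraic subset of $\mathbb R^N$ is a finite union of sets each of which is, in suitable orthonormal coordinates, a cell whose defining functions are $C^1$, semialgebraic, and have derivatives bounded by a constant $M_0$ depending only on $N$.* Here a cell is built one coordinate at a time, as a graph over the preceding cell or as a band between two graphs. A band may be unbounded above or below.

**Lemma 2.1** *There is a constant $M=M(N)$ with the following property. Every semialgebraic set in $\mathbb R^N$ is a finite union of semialgebraic sets $S_i$ such that any $a,b\in S_i$ are joined in $S_i$ by a continuous path of length at most $M|a-b|$. These paths can be chosen to form a semialgebraic family.*

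*Proof* We construct the paths in each cell by induction on the number of coordinates. Take the path joining the projections of $a$ and $b$ in the preceding cell. For a graph, lift it to the graph. For a band, lift it starting from $a$, keeping constant the relative height between the two boundaries. If only one boundary is finite, keep the vertical distance to it constant; if neither is finite, keep the last coordinate constant.

Lifting multiplies the length by at most $1+M_0$. Finish with a vertical segment to $b$. Its length is at most $|a-b|$ plus the length of the lifted path. □

Let $Q_0=[0,1]^m$, and let $\|\cdot\|$ be the supremum norm on $Q_0$. Denote by $\mathcal P$ the space of polynomial mappings $\mathbb R^m\to\mathbb R^q$ of degree at most $m$ in each variable. Fix $\nu^0\in\mathbb R^q$. For $\theta\in(0,1)$, let $S(\theta)$ be the set of all $P\in\mathcal P$ such that

$$|P(u)|\le1,\qquad|\nabla P(u)^T\nu|\le1\qquad\text{for some }u\in Q_0,\ \nu\in B(\nu^0,\theta). \tag{4}$$

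**Lemma 2.2** *There is a constant $M_1$, depending only on $m,q,\nu^0$, with the following property. For every $\theta\in(0,1)$ there are a finite cover $S_1,\dots,S_r$ of $S(\theta)$ and a constant $C$ such that*

$$|\langle\nu^0,R(0)\rangle|\le M_1\big(\theta|R(0)|+\|R-R(0)\|\big)+C \tag{5}$$

*whenever $R$ is the difference of two elements of the same $S_i$.*

*Proof* Fix a Euclidean norm $|\cdot|_*$ on $\mathcal P$ with $\|\cdot\|\le|\cdot|_*\le c\|\cdot\|$. Define another Euclidean norm by

$$|P|_\theta^2=\theta^2|P(0)|^2+|P-P(0)|_*^2.$$

For $V\in\mathcal P$, $u\in Q_0$ and $\nu\in B(\nu^0,\theta)$ we have

$$|\langle\nu,V(u)\rangle-\langle\nu^0,V(0)\rangle|\le\theta|V(0)|+(|\nu^0|+1)\|V-V(0)\|\le(|\nu^0|+2)|V|_\theta. \tag{6}$$

Apply Lemma 2.1 to the semialgebraic set $S(\theta)$ in the space $(\mathcal P,|\cdot|_\theta)$. The constant $M$ depends only on $\dim\mathcal P$, and so not on $\theta$.

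Choose the points $u,\nu$ in (4) as semialgebraic functions of $P$. Let $P_\tau$, $0\le\tau\le1$, be one of the paths of Lemma 2.1, let $u_\tau,\nu_\tau$ be the chosen points, and put $R=P_1-P_0$. The interval $[0,1]$ splits into at most $r_0$ intervals inside which all coordinates of $P_\tau,u_\tau,\nu_\tau$ are $C^1$ and monotone. The number $r_0$ does not depend on the endpoints of the path.

Inside each of these intervals,

$$\frac d{d\tau}\langle\nu_\tau,P_\tau(u_\tau)\rangle=\langle\nu_\tau,\dot P_\tau(u_\tau)\rangle+\langle\dot\nu_\tau,P_\tau(u_\tau)\rangle+\langle\nabla P_\tau(u_\tau)^T\nu_\tau,\dot u_\tau\rangle.$$

The function being differentiated is bounded in absolute value by $|\nu^0|+1$. By monotonicity, the integrals of $|\dot\nu_\tau|$ and $|\dot u_\tau|$ over the interval are at most $2q$ and $m$. Using (4) and summing over the intervals, we get

$$\Big|\int_0^1\langle\nu_\tau,\dot P_\tau(u_\tau)\rangle\,d\tau\Big|\le r_0(2|\nu^0|+2+2q+m)=:C.$$

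The path $P_\tau$ is continuous, so $\langle\nu^0,R(0)\rangle=\int_0^1\langle\nu^0,\dot P_\tau(0)\rangle d\tau$. Hence (6) gives

$$|\langle\nu^0,R(0)\rangle|\le C+(|\nu^0|+2)\int_0^1|\dot P_\tau|_\theta\,d\tau\le C+(|\nu^0|+2)M|R|_\theta.$$

This is (5) with $M_1=cM(|\nu^0|+2)$. □

**Theorem 2.1** *Let $U\subset\mathbb R^n\times\mathbb R^m$ be open, and let $H:U\to\mathbb R^q$ be of class $C^{1|k}$. Then the set of all pairs $(x,\nabla_xH(x,y)^T\nu)$ such that*

$$H(x,y)=0,\qquad\nabla_yH(x,y)^T\nu=0 \tag{7}$$

*and $\dim\ker\nabla_yH(x,y)\le k$ is weakly conormal. For $k\ge m$ the restriction on the kernel is void.*

*Proof* Suppose first that $k\ge m$. Fix $\varepsilon>0$, $(x^0,y^0)\in U$ and $\nu^0\in\mathbb R^q$. Put $A=\nabla_xH(x^0,y^0)$ and $\xi^0=A^T\nu^0$. Let $\Pi:C(Q_0,\mathbb R^q)\to\mathcal P$ be Lagrange interpolation on a fixed product grid. It is a linear projection; denote its norm by $c_1$. Choose $\theta\in(0,1)$ so that

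$$\big(c_1|\nu^0|+M_1(|A|+3c_1)\big)\theta\le\varepsilon,\qquad(|A|+|\nu^0|+1)\theta\le\varepsilon. \tag{8}$$

Take a closed ball $X_0$ centred at $x^0$ and a closed cube $Y_0$ centred at $y^0$ such that $X_0\times Y_0\subset U$ and $|\nabla_xH-A|\le\theta$ on $X_0\times Y_0$. Put $W=X_0\times Y_0\times B(\nu^0,\theta)$. By (8), $\nabla_xH^T\nu\in B(\xi^0,\varepsilon)$ on $W$.

Let $E$ be the compact set of all $x$ for which (7) holds at some $(x,y,\nu)\in W$. Countably many neighbourhoods of the form $W$ cover $U\times\mathbb R^q$. It therefore suffices to prove that $E$ is $(\xi^0,\varepsilon)$-flat.

Divide $Y_0$ into equal cubes $Q=y^Q+\delta Q_0$. There are $O(\delta^{-m})$ of them. For $x\in X_0$, define

$$H_x^Q(u)=H(x,y^Q+\delta u),\qquad P_x^Q=\Pi H_x^Q.$$

The remainder in the Taylor formula of order $m$ for $H_x^Q$ at $0$ has $C^1(Q_0)$ norm $o(\delta^m)$, uniformly in $x$ and $Q$. Since $\Pi$ fixes the Taylor polynomial and $\mathcal P$ is finite-dimensional, the same estimate holds for $H_x^Q-P_x^Q$. Consequently, there are positive numbers $\eta=\eta(\delta)=o(\delta^m)$ such that

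$$P_x^Q/\eta\in S(\theta)$$

whenever (7) holds at a point $(x,y,\nu)\in W$ with $y\in Q$. Thus $E$ is covered by the $O(\delta^{-m})$ sets

$$E_{Q,i}=\{x\in X_0:\ P_x^Q/\eta\in S_i\}.$$

Let $x,x'\in E_{Q,i}$ and $R=P_{x'}^Q-P_x^Q$. The choice of $X_0$ and $Y_0$ gives

$$\|R-A(x'-x)\|\le c_1\theta|x'-x|.$$

In particular, $|R(0)|\le(|A|+c_1)|x'-x|$ and $\|R-R(0)\|\le2c_1\theta|x'-x|$. Applying (5) to $R/\eta$ and using (8), we obtain

$$|\langle\xi^0,x'-x\rangle|\le\varepsilon|x'-x|+C\eta.$$

This inequality extends to the closure of $E_{Q,i}$. The sum of the errors $C\eta$ over all the sets is $O(\delta^{-m})\,o(\delta^m)$, which tends to zero. Hence $E$ is $(\xi^0,\varepsilon)$-flat.

Now let $k<m$. Near a zero of $H$ with $\operatorname{rank}\nabla_yH\ge m-k$, solve $m-k$ of the equations for $m-k$ of the variables. This gives $y'=\psi(x,y'')$ with $y''\in\mathbb R^k$. The implicit function $\psi$ is $C^1$, and repeated differentiation in $y''$ shows that it is of class $C^{1|k}$.

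Put $\tilde H(x,y'')=H(x,\psi(x,y''),y'')$. At nearby points satisfying (7), the chain rule gives

$$\tilde H=0,\qquad\nabla_{y''}\tilde H^T\nu=0,\qquad\nabla_x\tilde H^T\nu=\nabla_xH^T\nu.$$

The first case applies to $\tilde H$, and countably many such neighbourhoods suffice. □

*Remark 2.1* On the real line, a $(\xi,\varepsilon)$-flat set with $|\xi|>\varepsilon$ has measure zero, because (3) gives $\operatorname{diam}E_i\le\sigma_i/(|\xi|-\varepsilon)$. For $H=g(y)-x$, Theorem 2.1 therefore contains the Morse–Sard theorem for $C^m$ functions on $\mathbb R^m$. A $C^\infty$ function can have uncountably many critical values, so the errors $\sigma_i$ cannot be omitted.

## 3 Linearizations of the Multivalued Mapping $F$ Along Paths

A *gap* of a compact set $T\subset\mathbb R$ is a bounded component of its complement.

**Lemma 3.1** *Let $E\subset\mathbb R^N$ be $(\zeta,\varepsilon)$-flat, let $T\subset\mathbb R$ be compact, and let $w:T\to E$ be continuous. For any $a<b$ in $T$ and $\sigma>0$, there are points*

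$$a=a_0\le b_0\le a_1\le b_1\le\dots\le a_r\le b_r=b$$

*of $T$ and numbers $\sigma_j\ge0$ such that every $(b_j,a_{j+1})$ is empty or is a gap of $T$, and*

$$|\langle\zeta,w(b_j)-w(a_j)\rangle|\le\varepsilon|w(b_j)-w(a_j)|+\sigma_j,\qquad\sum_j\sigma_j\le\sigma. \tag{9}$$

*Proof* Take a cover as in Definition 2.1, and put $T_i=w^{-1}(E_i)\cap[a,b]$. Given $a_j$, choose among the sets $T_i$ containing $a_j$ one with the largest maximum, and call this maximum $b_j$. If $b_j<b$, put $a_{j+1}=\inf(T\cap(b_j,b])$.

We claim that $b_{j+1}>b_j$. This is clear if $a_{j+1}>b_j$. Otherwise one of the finitely many closed sets $T_i$ contains a sequence decreasing strictly to $b_j$. That set contains $a_{j+1}=b_j$ and also larger points, which proves the claim.

Thus no set $T_i$ is chosen twice. The process ends at $b$, and (9) follows from (3). □

**Lemma 3.2** *Let $\mathcal N\subset\mathbb R^N\times\mathbb R^N$ be weakly conormal, and let $w:[0,1]\to\mathbb R^N$ be absolutely continuous. Then, for almost every $t$,*

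$$\langle\zeta,\dot w(t)\rangle=0\qquad\text{for all }\zeta\text{ with }(w(t),\zeta)\in\mathcal N.$$

*Proof* Let $E\times B(\zeta^0,\varepsilon)$ be one of the products covering $\mathcal N$, and let $T=w^{-1}(E)$. Sum (9), add the increments over the gaps, and let $\sigma\to0$. For $a<b$ in $T$, this gives

$$|\langle\zeta^0,w(b)-w(a)\rangle|\le\varepsilon\int_a^b|\dot w|\,dt+|\zeta^0|\int_{[a,b]\setminus T}|\dot w|\,dt.$$

Almost every $a\in T$ is a density point of $T$, a point of differentiability of $w$, and a Lebesgue point of $|\dot w|$ and of $|\dot w|\mathbf 1_{[0,1]\setminus T}$. At such a point, divide by $b-a$ and let $b\downarrow a$ in $T$. We obtain $|\langle\zeta^0,\dot w(a)\rangle|\le\varepsilon|\dot w(a)|$.

The cover is countable. Hence, outside a null set of times, $|\langle\zeta,\dot w(t)\rangle|\le2\varepsilon|\dot w(t)|$ whenever $(w(t),\zeta)\in\mathcal N$. It remains to let $\varepsilon$ tend to zero along a sequence. □

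In the next lemma, one coordinate of the path is only assumed to be continuous. The proof uses a Baire category argument familiar from the theory of the Denjoy integral.

**Lemma 3.3** *Let $\mathcal N\subset\mathbb R^{n+1}\times\mathbb R^{n+1}$ be weakly conormal. Let $x:[0,1]\to\mathbb R^n$ be absolutely continuous and $v:[0,1]\to\mathbb R$ continuous. Suppose that, for all but countably many $t$, there is a vector $\xi(t)$ with*

$$\big((x(t),v(t)),(\xi(t),-1)\big)\in\mathcal N.$$

*Suppose also that $|\langle\xi(t),\dot x(t)\rangle|\le\gamma(t)$ almost everywhere, where $\gamma$ is integrable. Then $v$ is absolutely continuous and $\dot v=\langle\xi,\dot x\rangle$ almost everywhere.*

*Proof* Put $w=(x,v)$. Let $G$ be the relatively open set of points of $[0,1]$ near which $v$ is absolutely continuous. By Lemma 3.2, $\dot v=\langle\xi,\dot x\rangle$ almost everywhere in $G$. Since $v$ is continuous,

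$$|v(b)-v(a)|\le\int_a^b\gamma\,dt\qquad\text{whenever }(a,b)\subset G. \tag{10}$$

It follows that the compact set $Z=[0,1]\setminus G$ has no isolated points. We must show that it is empty.

Suppose it is not. Cover $\mathcal N$ as in Definition 2.1 with $\varepsilon=1/4$. Keep only those products $E\times B(\zeta,1/4)$ whose ball contains a vector with last coordinate $-1$. The corresponding closed sets $w^{-1}(E)$, together with countably many points, cover $Z$.

By the Baire theorem, one of these sets contains a nonempty relatively open part of $Z$. It cannot be a single point. Hence there is a closed interval $\Delta$, which is a neighbourhood in $[0,1]$ of a point of $Z$, such that $w$ maps $T=Z\cap\Delta$ into a single $(\zeta,1/4)$-flat set. The last coordinate of $\zeta$ has absolute value at least $3/4$.

Apply Lemma 3.1 to points $a<b$ of $T$. Inequality (9) implies

$$|v(b_j)-v(a_j)|\le(2|\zeta|+1)|x(b_j)-x(a_j)|+2\sigma_j.$$

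The gaps of $T$ lie in $G$, so (10) applies to them. Summing and letting $\sigma\to0$, we get

$$|v(b)-v(a)|\le\int_a^b\big((2|\zeta|+1)|\dot x|+\gamma\big)\,dt.$$

This estimate extends to arbitrary $a<b$ in $\Delta$. Indeed, split $[a,b]$ at its first and last points in $T$, if there are any, and use (10) on the remaining intervals. Thus $v$ is absolutely continuous on $\Delta$, which contradicts the choice of $\Delta$. □

Following [7], for a feasible point $z$ and a direction $\bar x$ define

$$\Gamma(z;\bar x)=\{\bar y:\ \langle\nabla h_i(z),(\bar x,\bar y)\rangle\le0\ (i\in I(z)),\ \ \langle\nabla h_i(z),(\bar x,\bar y)\rangle=0\ (i\in I_0)\}.$$

When this set is nonempty, let $I^a(z,\bar x)$ consist of those $i\in I(z)$ whose inequality is an equality throughout $\Gamma(z;\bar x)$. Put $I^a(z)=I^a(z,0)$ and $I^-(z)=I(z)\setminus I^a(z)$.

**Definition 3.1** ([7]) The *relaxed Mangasarian–Fromovitz condition in the direction $\bar x$*, or $RMF_{\bar x}$, holds at $z^0$ if $\Gamma(z^0;\bar x)\ne\varnothing$ and the vectors

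$$\big(\nabla_yh_i(z),\langle\nabla_xh_i(z),\bar x\rangle\big),\qquad i\in I_0\cup I^a(z^0,\bar x),$$

have constant rank for $z$ near $z^0$.

The Mangasarian–Fromovitz constraint qualification (MFCQ) means that $I^a(z^0)=\varnothing$ and that the gradients $\nabla_yh_i(z^0)$, $i\in I_0$, are linearly independent. It implies $RMF_{\bar x}$ for all $\bar x$.

The next theorem shows that the first requirement of Definition 3.1 holds automatically in the direction of motion, at almost every time.

**Theorem 3.1** *Let $h$ be of class $C^{1|m}$, and let $x(\cdot)$ be absolutely continuous. For almost every $t$ and every $z=(x(t),y)$ with $y\in F(x(t))$, there is a vector $\bar y$ such that*

$$\langle\nabla h_i(z),(\dot x(t),\bar y)\rangle=0\qquad\text{for all }i\in I_0\cup I(z).$$

*Consequently, $\Gamma(z;\pm\dot x(t))=\pm\bar y+\Gamma(z;0)\ne\varnothing$.*

*Proof* Apply Theorem 2.1 and Lemma 3.2 to each of the finitely many mappings $h_J$. For almost every $t$, and at every zero $z=(x(t),y)$ of $h_J$, the vector $\nabla_xh_J(z)\dot x(t)$ is orthogonal to $\ker\nabla_yh_J(z)^T$. It therefore lies in the range of $\nabla_yh_J(z)$. Take $J=I_0\cup I(z)$. □

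## 4 Derivatives of the Value Function Along Paths

**Theorem 4.1** *Let $f$ and $h$ be of class $C^{1|m}$. Let $x:[0,1]\to\mathbb R^n$ be absolutely continuous, and let $v(t)=\varphi(x(t))$ be finite.*

1. *If $v$ is absolutely continuous, then, for almost every $t$,*

$$\dot v(t)=\langle\nabla_xL(x(t),y,\lambda),\dot x(t)\rangle\qquad\text{for all }y\in\omega(x(t)),\ \lambda\in\Lambda(x(t),y). \tag{11}$$

2. *Suppose only that $v$ is continuous. For all but countably many $t$, let $y(t)\in\omega(x(t))$ and $\lambda(t)\in\Lambda(x(t),y(t))$ be given. If the absolute value of the integrand in (2) has an integrable majorant, then $v$ is absolutely continuous and (2) holds.*

*Proof* For $J\subset\{1,\dots,p\}$, consider the mapping

$$H_J((x,v),y)=(f(x,y)-v,\ h_J(x,y)), \tag{12}$$

with $(x,v)$ as the parameter. Let $z=(x,y)$ be feasible, $v=f(z)$, $\lambda\in\Lambda(z)$ and $J=I_0\cup I(z)$. Then $\nu=(1,\lambda_J)$ satisfies

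$$H_J=0,\qquad\nabla_yH_J^T\nu=0,\qquad\nabla_{(x,v)}H_J^T\nu=(\nabla_xL(z,\lambda),-1).$$

By Theorem 2.1, the pairs $\big((x,f(z)),(\nabla_xL(z,\lambda),-1)\big)$ form a weakly conormal set. The two assertions now follow from Lemmas 3.2 and 3.3. □

No measurability of $y(\cdot)$ or $\lambda(\cdot)$ is needed, since the integrand turns out to equal $\dot v$ almost everywhere. Applying the second assertion to segments gives the following criterion.

**Corollary 4.1** *Let $f,h$ be of class $C^{1|m}$, and let $\varphi$ be continuous on a convex set $X$. Suppose that for every $x\in X$ there are $y\in\omega(x)$ and $\lambda\in\Lambda(x,y)$ with $|\nabla_xL(x,y,\lambda)|\le\kappa$. Then $\varphi$ is Lipschitz on $X$ with constant $\kappa$.*

*Remark 4.1* The proof of Theorem 4.1 uses neither optimality nor the signs of the multipliers. The theorem therefore holds for any function $v(t)$ of stationary values, with the stationary points of value $v(t)$ in place of the solutions.

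*Remark 4.2* Theorem 4.1 also holds for constraints $h(x,y)\in\mathcal K$, where $\mathcal K$ is closed, convex and semialgebraic, and $\lambda$ is normal to $\mathcal K$ at $h(x,y)$. This includes semidefinite programs. Indeed, $\mathcal K$ is a countable union of manifolds of the form $\{e=0\}$, with $e$ a $C^\infty$ submersion on an open set. A normal to $\mathcal K$ is normal to any such manifold through the point, so $\lambda=\nabla e^T\mu$ for some $\mu$. It suffices to replace $h_J$ by $e\circ h$ in (12).

We turn to regular programs. The following lemma is a parametric form of the known reduction of the relaxed Mangasarian–Fromovitz condition to MFCQ; compare [19, 20]. Let $e_1,\dots,e_n$ be the coordinate vectors of $\mathbb R^n$.

**Lemma 4.1** *Let $h$ be $C^1$, and let $RMF_{\bar x}$ hold at $z^0$ for $\bar x=\pm e_1,\dots,\pm e_n$. Put $J=I_0\cup I^a(z^0)$, and let $J_0\subset J$ index a basis of the span of $\{\nabla_yh_i(z^0):i\in J\}$. Then:*

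1. *there is a vector $\lambda^*$, supported in $J$ and positive on $I^a(z^0)$, with $\sum_i\lambda_i^*\nabla h_i(z^0)=0$;*
2. *near $z^0$ we have $h_J=\Phi(h_{J_0})$, where $\Phi$ is $C^1$ and $\Phi(0)=0$;*
3. *near $z^0$ the graph of $F$ is given by the system*

$$h_i(z)=0\quad(i\in J_0),\qquad h_i(z)\le0\quad(i\in I^-(z^0)), \tag{13}$$

*which satisfies MFCQ at $z^0$.*

*Proof* By the definition of $I^-(z^0)$ and convexity, some $\bar y^0\in\Gamma(z^0;0)$ satisfies all the linearized inequalities with $i\in I^-(z^0)$ strictly. By the Farkas lemma, there is $\lambda^*$, supported in $J$ and positive on $I^a(z^0)$, with $\sum_i\lambda_i^*\nabla_yh_i(z^0)=0$; see [7, Lemma 2.1].

For $\bar x=\pm e_j$ and $\bar y\in\Gamma(z^0;\bar x)$ we have

$$\sum_i\lambda_i^*\langle\nabla_xh_i(z^0),\bar x\rangle=\sum_i\lambda_i^*\langle\nabla h_i(z^0),(\bar x,\bar y)\rangle\le0.$$

Using both signs proves the first assertion. It also shows that $\nabla h_J(z^0)(\bar x,\bar y)=0$, so $I^a(z^0)\subset I^a(z^0,\bar x)$. Adding $\bar y^0$ to $\bar y$ gives the opposite inclusion.

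The matrix $(\nabla_yh_J,\ \partial h_J/\partial x_j)$ thus has rank $|J_0|$ at $z^0$, and by $RMF_{e_j}$ also nearby. Its submatrix $\nabla_yh_J$ has rank at least $|J_0|$ near $z^0$. Since this holds for every $j$, the full Jacobian $\nabla h_J$ has constant rank $|J_0|$. The rank theorem gives the second assertion.

The first assertion now implies $\nabla\Phi(0)^T\lambda_J^*=0$, and hence $\langle\lambda^*,h\rangle=o(|h_{J_0}|)$. On the graph of $F$, however, $\langle\lambda^*,h\rangle\le-c|h_{J_0}|$ for some $c>0$. Thus $h_{J_0}=0$ at feasible points near $z^0$. Conversely, $h_{J_0}=0$ implies $h_J=0$. This proves (13), and $\bar y^0$ verifies MFCQ. □

Let $\psi$ be locally Lipschitz on an open set. A locally bounded mapping $D$ with nonempty values and closed graph is a *conservative field* for $\psi$ [10] if, along every absolutely continuous path and for almost every $t$,

$$\frac d{dt}\psi(x(t))=\langle\xi,\dot x(t)\rangle\qquad\text{for all }\xi\in D(x(t)).$$

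The function $\psi$ is *path differentiable* if it has a conservative field. Equivalently, its Clarke subdifferential $\partial\psi$ is one [10].

**Theorem 4.2** *Let the sets $\omega(x)$ be nonempty and locally uniformly bounded on an open set $X$. Suppose that, at every $z=(x,y)$ with $x\in X$ and $y\in\omega(x)$, the condition $RMF_{\bar x}$ holds for $\bar x=\pm e_1,\dots,\pm e_n$, and*

$$\operatorname{rank}\{\nabla_yh_i(z):i\in I_0\cup I^a(z)\}\ge\ell.$$

*(Both conditions hold under MFCQ with $\ell=|I_0|$.) Let $f,h$ be of class $C^{1|k}$ with $k\ge\max\{1,m-\ell-1\}$. Then:*

1. *$\varphi$ is locally Lipschitz on $X$, and*

$$D(x)=\{\nabla_xL(x,y,\lambda):\ y\in\omega(x),\ \lambda\in\Lambda(x,y)\}$$

*is a conservative field for $\varphi$;*

2. *along every absolutely continuous path in $X$, formula (2) holds for every choice of solutions and multipliers, and for almost every $t$,*

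$$\varphi'(x(t);\pm\dot x(t))=\pm\langle\xi,\dot x(t)\rangle\qquad\text{for all }\xi\in D(x(t)).$$

*Proof* By Lemma 4.1 and the stability of systems satisfying MFCQ [6], the mapping $F$ has the Aubin property at every solution. Hence $\varphi$ is upper semicontinuous, and limits of solutions are solutions. Cover the compact set $\omega(x^0)$ by finitely many neighbourhoods on which the Aubin property holds. For $x,x'$ near $x^0$, every solution of $P(x)$ then lies within $O(|x-x'|)$ of $F(x')$. Thus $\varphi$ is locally Lipschitz.

At a solution $z^0$, the reduced problem with constraints (13) has multipliers. Adding a large multiple of $\lambda^*$ turns any of them into an element of $\Lambda(z^0)$ without changing $\nabla L$. So $D$ has nonempty values.

Conversely, by the second assertion of Lemma 4.1, every multiplier at a solution near $z^0$ can be replaced by a multiplier for (13) with the same $\nabla L$. By MFCQ, these reduced multipliers are bounded near $z^0$, and their limits as $z\to z^0$ are reduced multipliers at $z^0$. It follows that $D$ is locally bounded and has closed graph.

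Let $x(\cdot)$ be absolutely continuous. Then so is $v=\varphi\circ x$. We prove (11) separately for two kinds of solutions $z$.

If $I^-(z)\ne\varnothing$, then MFCQ for (13) shows that the gradients in $y$ of the active constraints have rank at least $\ell+1$. For $J=I_0\cup I(z)$, the mapping (12) therefore satisfies $\dim\ker\nabla_yH_J\le m-\ell-1\le k$. Theorem 2.1 and Lemma 3.2 give (11) for all such solutions, outside a single null set of times.

If $I^-(z)=\varnothing$, then (13) consists of independent equations. There is a $C^1$ selection $\tilde y(x')\in F(x')$ through $z$ along which all constraints active at $z$ vanish. For every $\lambda\in\Lambda(z)$,

$$\varphi(x')\le f(x',\tilde y(x'))=L(x',\tilde y(x'),\lambda),$$

with equality at $x'=x(t)$. The gradient of the right side at that point is $\nabla_xL(z,\lambda)$. Hence (11) holds for these solutions at every interior time at which $x$ and $v$ are differentiable.

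This proves the first assertion, and integration gives (2). Finally, $\varphi$ is locally Lipschitz, so $\varphi(x(t)+\tau\dot x(t))=v(t+\tau)+o(\tau)$ whenever $\dot x(t)$ exists. The formula for the directional derivatives follows. □

For $C^\infty$ data the argument can be iterated. It then applies to minimax functions of the kind studied by Demyanov [1], with any number of levels. Related theorems on critical values of Lipschitz functions can be found in [21].

**Theorem 4.3** *Let $\psi:\mathbb R^n\to\mathbb R$ be obtained from $C^\infty$ functions and locally Lipschitz semialgebraic functions on Euclidean spaces by finitely many compositions, and partial minimizations or maximizations over nonempty compact semialgebraic sets. Then $\psi$ is path differentiable, and the set $\{\psi(x):0\in\partial\psi(x)\}$ has measure zero.*

*Proof* For an equality-constrained program with $C^\infty$ data on an open set, consider the set of triples

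$$\{(x,f(x,y),\nabla_xL(x,y,\lambda)):\ h(x,y)=0,\ \nabla_yL(x,y,\lambda)=0\}.$$

Call a set of triples *generated* if it lies in a countable union of such sets. The number of decision variables may vary. We show by induction that the set

$$\Sigma_\psi=\{(x,\psi(x),\xi):\xi\in\partial\psi(x)\}$$

is generated.

*Initial functions.* The claim is clear for $C^\infty$ functions, using a dummy variable $y$. For a locally Lipschitz semialgebraic function, the projection formula [22] gives a finite partition into $C^\infty$ manifolds on each of which the function is $C^\infty$. Every Clarke subgradient is the gradient along the manifold plus a normal vector. Local equations of the manifolds and local smooth extensions of the function provide the required programs.

*Convex combinations.* Let the triples $(x,v,\xi^i)$, $0\le i\le n$, come from programs $(f^i,h^i)$ with variables $y^i$ and Lagrange functions $L^i$. Consider the objective $f^0$ with the constraints $h^i=0$ and $f^i-f^0=0$. For any convex weights $\alpha_i$, a suitable choice of multipliers makes its Lagrange function equal to $\sum_i\alpha_iL^i$. This program produces $(x,v,\sum_i\alpha_i\xi^i)$. By the Carathéodory theorem, taking convex hulls in the last component preserves generated sets.

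*Compositions.* Let $\psi=\psi_0(\psi_1,\dots,\psi_r)$ and $u=(\psi_1(x),\dots,\psi_r(x))$. By the chain rule [23, Theorem 2.3.9], $\partial\psi(x)$ lies in the convex hull of the vectors $\sum_i\alpha_i\xi^i$, where $\alpha\in\partial\psi_0(u)$ and $\xi^i\in\partial\psi_i(x)$. Take programs $(f^i,h^i)$ producing these subgradients. Treat $u,y^0,\dots,y^r$ as decision variables, with objective $f^0(u,y^0)$ and constraints

$$h^0(u,y^0)=0,\qquad h^i(x,y^i)=0,\qquad f^i(x,y^i)-u_i=0\qquad(1\le i\le r).$$

The Lagrange function $L^0+\sum_{i\ge1}\alpha_i(L^i-u_i)$ is stationary in the decision variables. Its gradient in $x$ is $\sum_i\alpha_i\xi^i$.

*Minimization.* Let $\psi(x)=\min_{y\in Y}g(x,y)$. For $x$ in a ball, $y$ near $Y$ and $\kappa$ large, the function $\tilde g=g+\kappa\operatorname{dist}(y,Y)$ satisfies $\tilde g(x,y)\ge\psi(x)$, with equality at the minimizers. The set $\Sigma_{\tilde g}$ is generated by the preceding steps.

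If $\psi$ is differentiable at $x$ and $y$ is a minimizer, then $(\nabla\psi(x),0)\in\partial\tilde g(x,y)$. By compactness, every limit $\xi$ of gradients of $\psi$ at points tending to $x$ satisfies $(\xi,0)\in\partial\tilde g(x,y)$ for some minimizer $y$. Include $y$ among the decision variables and take convex hulls. This shows that $\Sigma_\psi$ is generated. Maximization follows by changing signs, and the induction is complete.

As in the proof of Theorem 4.1, the pairs $((x,\psi(x)),(\xi,-1))$ with $\xi\in\partial\psi(x)$ form a weakly conormal set. Lemma 3.2 gives path differentiability. For the triples with $\xi=0$, treat $x$ also as a decision variable, so that $v$ is the only parameter in (12). Theorem 2.1 and Remark 2.1 show that the corresponding values form a null set. □

These are the two properties of the objective on which the convergence analysis of the stochastic subgradient method in [11] rests.

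It remains to show that the orders of smoothness in Theorems 4.1 and 4.2 are sharp. We use a variant of Whitney's construction [17].

**Lemma 4.2** *Let $d\ge2$, and let $C\subset[0,1]$ be nonempty and compact. There are a compact set $K\subset[0,1]^d$ and functions $g,\rho\in C^{d-1}(\mathbb R^d)$ such that*

$$g(K)=C,\qquad\rho=0\ \text{ and }\ \nabla g=\nabla\rho=0\ \text{ on }K,\qquad\operatorname{dist}(g(u),C)\le\rho(u)\ \text{ for all }u.$$

*Proof* Choose $r$ with $2^{-d/(d-1)}<r<1/2$. Starting from $[0,1]^d$, replace each cube of side $r^j$ by its $2^d$ corner cubes of side $r^{j+1}$. Let $\mathcal Q_j$ be the $j$th generation and $K$ the limit set. Write $Q^-$ for the parent of $Q$.

Fix $\beta$ with $0<4\beta<1-2r$. For $Q\in\mathcal Q_j$, let $Q'$ and $Q''$ be its closed neighbourhoods of radii $\beta r^j$ and $2\beta r^j$ in the maximum norm. The sets $Q''$ of one generation are disjoint, and $Q''\subset(Q^-)'$. By rescaling one $C^\infty$ function, choose $\chi_Q$ with values in $[0,1]$, equal to $1$ on $Q'$ and to $0$ outside $Q''$.

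Assign the interval $[0,1]$ to the initial cube. Divide the interval of each cube into $2^d$ equal closed parts. Assign the parts that meet $C$ to the children of the cube, using each such part at least once. Choose a point $c_Q\in C$ in the interval of $Q$, and let $c_0$ be the point chosen for the initial cube. Define

$$g=c_0+\sum_{j\ge1}\sum_{Q\in\mathcal Q_j}(c_Q-c_{Q^-})\chi_Q,\qquad\rho=\sum_{j\ge1}2^{-d(j-1)}\Big(1-\sum_{Q\in\mathcal Q_j}\chi_Q\Big).$$

The $j$th terms have $C^{d-1}$ norms $O(2^{-dj}r^{-(d-1)j})$, so both series converge in $C^{d-1}$. Every term is locally constant near $K$. On $K$, the function $\rho$ vanishes, and $g$ is the limit of $c_Q$ along the nested cubes. This gives all the assertions concerning $K$.

For $u\notin K$, let $j\ge1$ be the first generation in which $u$ lies in no set $Q'$. Put $s=\sum_{Q\in\mathcal Q_j}\chi_Q(u)$. Then $g(u)=(1-s)c_{Q^-}+sc_Q$ for some $Q\in\mathcal Q_j$. Therefore

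$$\operatorname{dist}(g(u),C)\le(1-s)2^{-d(j-1)}\le\rho(u).$$

□

*Example 4.1* Let $m=d\ge2$ and $C=[0,1]$. Take $f(x,y)=g(y)$ and one constraint $h(x,y)=0$, where $h\ge0$ is a $C^\infty$ function with zero set $\{(g(y),y):y\in K\}$. Then $\varphi(x)=x$ on $[0,1]$.

At every feasible point $\nabla f=\nabla h=0$. Hence every $\lambda$ is a multiplier and $\nabla_xL=0$. Along $x(t)=t$, formula (2) reads $1=0$ for every choice of solutions and multipliers. Both assertions of Theorem 4.1 thus fail for data of class $C^{m-1}$.

*Example 4.2* Let $m\ge3$ and $d=m-1$, and let $C$ be nowhere dense and of positive measure. With $y=(u,w)\in\mathbb R^d\times\mathbb R$, minimize $w+\rho(u)$ subject to

$$g(u)-x-w\le0,\qquad x-g(u)-w\le0,\qquad|u|^2-2d\le0.$$

The data are of class $C^{m-2}$, MFCQ holds everywhere, and the solution sets are nonempty and locally uniformly bounded. By Lemma 4.2,

$$\varphi(x)=\min_{|u|^2\le2d}\big(|x-g(u)|+\rho(u)\big)=\operatorname{dist}(x,C).$$

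Thus $\partial\varphi(x)=[-1,1]$ on the set $C$ of positive measure, and $\varphi$ has no conservative field at all.

Adding $\ell$ variables that are constrained to vanish shows that the order $m-\ell-1$ in Theorem 4.2 is sharp whenever $m-\ell\ge3$. In particular, for the $C^2$ data assumed in [7], MFCQ and local boundedness of the nonempty solution sets guarantee path differentiability if $m-\ell\le3$, but not if $m-\ell\ge4$.

*Example 4.3* The countable exceptional set in Theorem 4.1 cannot be replaced by a null set. Let $g$ be an increasing $C^\infty$ bijection of $\mathbb R$ whose derivative vanishes exactly on a Cantor set $C$ of positive measure. Minimize $y$ subject to $g(y)-x=0$.

Then $\varphi=g^{-1}$ is continuous. Outside the null set $g(C)$ a multiplier exists, and $\nabla_xL=\varphi'$ is locally integrable. However, $\varphi$ maps $g(C)$ onto $C$, so it is not absolutely continuous.

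## 5 Conclusions

For programs of class $C^{1|m}$, the integral envelope formula requires no constraint qualification, convexity or second-order condition. It holds along an absolutely continuous path as soon as the value is continuous, multipliers exist off a countable set of times, and the integrand is integrable.

If solutions exist, are locally bounded and satisfy the relaxed Mangasarian–Fromovitz condition in the coordinate directions, the multipliers define a conservative field under the weaker smoothness requirement of Theorem 4.2. Both orders of smoothness are sharp whenever they exceed one. For $C^\infty$ data, path differentiability survives any finite number of minimizations and maximizations over compact semialgebraic sets.

These results describe the value function along whole paths. They do not assert directional differentiability at a prescribed point, where additional hypotheses such as those of [3–7] remain necessary.
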